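# Sharp relaxation thresholds for the global convergence of nonlinear Kaczmarz methods on Gaussian polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of nonlinear Kaczmarz methods usually rests on cone or convexity conditions that exclude spurious local minimizers of the residual. This paper shows that the relaxation parameter $\alpha\in(0,2)$ alone can overcome such minimizers. The setting is a consistent system of $m\ge Cn$ Gaussian polynomial equations in $n$ unknowns, with $n$ large, a fixed covariance and a nonzero linear part. Two explicit thresholds $\alpha_-<2$ and $\alpha_+>0$ are identified. For $\alpha_-<\alpha<\alpha_+$, a randomized Kaczmarz method with small averaged blocks converges linearly from every starting point. For $\alpha<\alpha_-$ or $\alpha>\alpha_+$, its single-row version with a step-length safeguard can be trapped for $e^{c\sqrt n}$ iterations. Alternating between two values of $\alpha$ gives global convergence even when the window is empty. For quadratic systems the window is never empty, and convergence extends to a sparse Bregman version with a small shrinkage parameter.

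## 1. Introduction

Let $\hat x\in\mathbb R^n$ solve the system

$$F(x)=0,\qquad F=(F_1,\dots,F_m)^T:\mathbb R^n\to\mathbb R^m. \tag{1.1}$$

Such systems occur whenever a signal is observed through nonlinear measurements. The nonlinear Kaczmarz method [18, 21] treats one equation at a time:

$$x_{k+1}=x_k-\alpha\,\frac{F_i(x_k)}{\|\nabla F_i(x_k)\|^2}\,\nabla F_i(x_k),\qquad 0<\alpha<2. \tag{1.2}$$

Gower, Lorenz and Winkler [7] introduced Bregman projections into this scheme to promote sparsity. Xiao, Gao and Yin [20] averaged the steps over blocks and used an extrapolated stepsize. Further variants appear in [1, 2, 4].

The analyses in [4, 7, 18, 20, 21] assume a tangential cone condition or a form of star-convexity. A cone condition with constant $\eta_0<1$ gives $\langle F'(x)^TF(x),x-\hat x\rangle\ge(1-\eta_0)\|F(x)\|^2$, so it rules out spurious stationary points of $\|F\|^2$. It also leads to the restriction $\alpha<2(1-\eta_0)$ in [20], under which stronger nonlinearity calls for shorter steps.

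The Gaussian test problem of [20] is

$$F_i(x)=\tfrac12\langle x,A_ix\rangle+\langle b_i,x\rangle+c_i, \tag{1.3}$$

where $A_i$ and $b_i$ have independent standard normal entries and $c_i$ is chosen so that $F(\hat x)=0$. If $R=\|\hat x\|$ exceeds $\sqrt8$ and $m/n$ is large, then $\|F\|^2$ has a spurious local minimizer (Example 4.1). Hence no cone condition holds globally. A tailored initialization may avoid this minimizer. The question studied here is whether the iteration can leave it unaided.

In this paper, the question is answered for Gaussian polynomial systems of any fixed degree with a nonzero linear part. The blocks have size $p\le cn$, the number of equations satisfies $Cn\le m\le\exp(n^{1/4})$, and all constants depend on the covariance, on $\|\hat x\|$ and on $\alpha$. The results are as follows.

* For $\alpha$ in an explicit window $(\alpha_-,\alpha_+)$, the mean squared error decays like $(1-cp/n)^k$ from every starting point (Theorem 3.1(i)).
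* The same rate holds for every such ensemble if $\alpha$ alternates between a value above $\alpha_-$ and a value below $\alpha_+$ (Theorem 3.1(ii)).
* For (1.3) the window is $(\alpha_c(R),2)$, where $\alpha_c(R)=2-(12+8\sqrt2)R^{-2}+O(R^{-4})$. Here stronger nonlinearity calls for *longer* steps. Convergence on the whole window persists under soft shrinkage with parameter $\lambda\le c/\sqrt p$ (Theorem 3.2).
* If $\alpha<\alpha_-$ or $\alpha>\alpha_+$, the safeguarded method is trapped from an open set of starting points, provided that $\lambda\|\hat x\|_1$ is small (Theorem 3.3).

Several ideas used below have precedents. For stochastic gradient descent with fresh samples, low-dimensional limit equations with a stepsize-dependent correction are known [3, 13]. Tan and Vershynin [16] used such a reduction to analyze online Kaczmarz iterations for phase retrieval from an arbitrary initialization. The logarithm of the loss appears as a potential in diffusion models of stochastic gradient descent [12, 19]. The Gaussian ensemble was studied by Fyodorov [5]. In its purely quadratic case, Kamali and Urbani [9] found by mean-field calculations that small batches improve recovery. The present results concern the discrete iteration on one fixed system whose equations are reused. To my knowledge, they are the first sharp relaxation thresholds for global convergence of a nonlinear Kaczmarz method in the presence of spurious minimizers.

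Section 2 describes the method and defines the thresholds. Section 3 contains the theorems and their proofs. Section 4 works out three examples, and Section 5 concludes.

## 2. Relaxed block nonlinear Bregman-Kaczmarz method

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For $\lambda\ge0$, let $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|^2$ and let $S_\lambda$ be the soft shrinkage operator. Then $\varphi^*=\frac12\|S_\lambda(\cdot)\|^2$, and $\nabla\varphi^*=S_\lambda$ is 1-Lipschitz.

**Definition 2.1.** For $x=S_\lambda(x^*)$, the Bregman distance from $x$ to $y$ is
$$D^{x^*}_\varphi(x,y)=\tfrac12\|x\|^2-\langle x^*,y\rangle+\varphi(y).$$

Write $x^*=x+\lambda g$ with $g\in\partial\|x\|_1$. Then the distance equals $\frac12\|x-y\|^2+\lambda\sum_i(|y_i|-g_iy_i)$. The summands are nonnegative. They vanish unless $y_i\ne0$ and $x_iy_i\le0$, in which case they are at most $2(x_i-y_i)^2/|y_i|$. As in [14], this gives

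$$\tfrac12\|x-\hat x\|^2\le D^{x^*}_\varphi(x,\hat x)\le2\kappa\|x-\hat x\|^2,\qquad \kappa=1+\frac{\lambda}{\min_{\hat x_i\ne0}|\hat x_i|}. \tag{2.1}$$

Fix a partition of the equations into blocks $I_1,\dots,I_{m/p}$ of size $p$. At the current point put
$$a_j=F'_{I_j}(x)^TF_{I_j}(x),\qquad f_j=\|F_{I_j}(x)\|^2 .$$
The stepsize $t_j>0$ is defined by

$$\|S_\lambda(x^*-t_ja_j)\|^2=\|x\|^2-2t_j\langle a_j,x\rangle+\alpha t_jf_j. \tag{2.2}$$

For $\lambda=0$ this gives $t_j=\alpha f_j/\|a_j\|^2$, which is the extrapolated step of [20] with gradient-norm weights. For $\lambda>0$ it is a piecewise quadratic scalar equation that can be solved by sorting. It is analogous to the discrete-gradient form of successive over-relaxation [11].

**Lemma 2.1.** *If $a_j\neq0$, then (2.2) has exactly one positive solution. With $x_+=S_\lambda(x^*-t_ja_j)$,*

$$t_j\ge\alpha/\|F'_{I_j}(x)\|^2,\qquad \|x_+-x\|^2\le\alpha t_jf_j,\qquad t_j\|a_j\|\le\|x_+-x\|+2\lambda\sqrt n. \tag{2.3}$$

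*Proof.* Let $x(t)=S_\lambda(x^*-ta_j)$ and $\psi(t)=\frac12\|x(t)\|^2-\frac12\|x\|^2+t\langle a_j,x\rangle$. The function $\psi$ is convex and equals the Bregman distance from $x(t)$ to $x$. Hence
$$\tfrac12\|x(t)-x\|^2\le\psi(t)\le\tfrac12t^2\|a_j\|^2 .$$
Shrinkage moves a vector by at most $\lambda\sqrt n$, so $\|x(t)-x\|\ge t\|a_j\|-2\lambda\sqrt n$. Thus $\psi(t)/t$ rises continuously from $0$ to $\infty$. It is strictly increasing where positive, since otherwise $\psi$ would be linear with positive slope near $0$. Equation (2.2) reads $\psi(t)/t=\alpha f_j/2$, and all claims follow. ∎

**Definition 2.2.** Let $\xi(q)=\sum_{l=1}^d\xi_lq^l$, with $d\ge2$, $\xi_l\ge0$ and $\xi_1,\xi_d>0$. A *Gaussian polynomial system* with covariance $\xi$ and solution $\hat x$, $\|\hat x\|=1$, is
$$F_i(x)=\langle G_i,\Phi(x)-\Phi(\hat x)\rangle,\qquad \Phi(x)=\big(\sqrt{\xi_l}\,x^{\otimes l}\big)_{l=1}^d,$$
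where the $G_i$ are independent standard Gaussian vectors.

The normalization $\|\hat x\|=1$ is a choice of units. Dividing $x$ and $\lambda$ by $R$ and multiplying $F$ by $\sqrt2/R^2$ turns (1.3) into the system with

$$\xi(q)=\varepsilon q+\tfrac12q^2,\qquad \varepsilon=2/R^2. \tag{2.4}$$

**Algorithm 1.** Given $x_0^*\in\mathbb R^n$, $x_0=S_\lambda(x_0^*)$, parameters $\alpha_k\in(0,2)$ and a safeguard $\eta\in(0,\infty]$, repeat the following steps.

1. Among the blocks with $a_j\ne0$, choose block $j$ with probability $\theta_k/(mt_j)$. With the remaining probability, keep the current iterate.
2. Set $\tilde x^*=x_k^*-t_ja_j$ and $\tilde x=S_\lambda(\tilde x^*)$.
3. If $\|\tilde x-x_k\|\le\eta(1+\|x_k\|^2)^{1/2}$, move to $(\tilde x^*,\tilde x)$. Otherwise keep the current iterate.

Here $\theta_k$ is any number, determined by the past, for which the probabilities sum to at most one and

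$$\theta_k\ge\theta_k^{\min}=\frac{\alpha_kp}{Ln\,\xi'(\|x_k\|^2)},\qquad L=\sum_{l=1}^dl(l+2)^2. \tag{2.5}$$

Two choices are of particular interest.

* For $\theta_k=\theta_k^{\min}$, draw one block uniformly and use it with probability $\theta_k^{\min}/(pt_j)$. Each iteration then evaluates only $p$ equations and their gradients.
* For $\lambda=0$, $p=1$, $\eta=\infty$ and $\theta_k=\alpha m/\|F'(x_k)\|_F^2$, the algorithm is (1.2) with the Strohmer-Vershynin probabilities $\|\nabla F_i\|^2/\|F'\|_F^2$ [15].

Both choices are admissible by (2.3) and Lemma 3.1(b) below.

The thresholds depend on two coordinates. Put
$$u=\langle x,\hat x\rangle,\qquad N=\|x\|^2,\qquad w=N-u^2,\qquad e=x-\hat x .$$
Then $(u,N)$ lies in the convex set $\Omega=\{u^2\le N\}$, and $\|e\|^2=N-2u+1$. Define

$$\begin{aligned}
V&=\xi(N)-2\xi(u)+\xi(1),& P&=\xi'(u)-u\xi'(N),& T&=\alpha V-2w\xi'(N),\\
Q&=T+2uP,&\Gamma&=\tfrac12Q-P,& H&=2w\xi'(N)/V .
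\end{aligned} \tag{2.6}$$

Here $V$ is the variance of $F_i(x)$, and $T=(\alpha-H)V$.

**Definition 2.3.** Let $\mathcal N=\{(u,N):w>0,\ P=0\}$. The relaxation thresholds are
$$\alpha_-=\sup_{\mathcal N\cap\{u<0\}}H,\qquad \alpha_+=\inf_{\mathcal N\cap\{u>0\}}H,$$
with $\alpha_-=0$ if the first set is empty.

## 3. Convergence analysis

The letters $c,K$ denote positive constants that depend only on $\xi$ and the relaxation parameters, and $\nu=(1+N)^{1/2}$. The standing assumption, for a sufficiently large constant $C$, is

$$Cn\le m\le\exp(n^{1/4}),\qquad \chi:=(p/n)^{1/2}+(\lambda\sqrt p)^{1/2}\le1/C,\qquad \eta\ge C\chi. \tag{A}$$

It allows $\eta=\infty$ and forces $n$ to be large. "With high probability" means with probability at least $1-e^{-n/3}$ over the $G_i$. On that event, the statements hold for all unit vectors $\hat x$ simultaneously. The symbols $\mathbb E$ and $\mathbb P$ refer to the choice of blocks.

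Introduce the vectors
$$Y=\Phi(x)-\Phi(\hat x),\quad Y_U=-\Phi'(x)\hat x,\quad Y_N=\alpha Y-2\Phi'(x)x,\quad Y_D=\tfrac\alpha2Y-\Phi'(x)e .$$
The identity $\langle\Phi(x),\Phi(x')\rangle=\xi(\langle x,x'\rangle)$ and its derivative give

$$\|Y\|^2=V,\qquad\langle Y,Y_U\rangle=P,\qquad\langle Y,Y_N\rangle=Q,\qquad\langle Y,Y_D\rangle=\Gamma. \tag{3.1}$$

Since $V\ge\xi_1\|e\|^2$ and the degree $d$ part dominates at infinity,

$$\xi'(N)\asymp\nu^{2d-2},\qquad V\asymp\xi'(N)\|e\|^2,\qquad\|Y_D\|^2\le KV. \tag{3.2}$$

Moreover, $\langle Y,\Phi'(x)e\rangle/V$ tends to $1$ as $\|e\|\to0$ and to $d$ as $\|e\|\to\infty$. As $\alpha<2$, there are radii $0<r_1<r_2$ such that

$$\Gamma\le-cV\qquad\text{if }\|e\|\le r_1\text{ or }\|e\|\ge r_2. \tag{3.3}$$

The same radii serve for every smaller $\alpha$.

**Lemma 3.1.** *For each $\delta\in(0,1)$ there are $\beta,C>0$ such that, under (A), the following hold with high probability.*

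*(a) For every two-dimensional subspace $E$, all $X,X'\in\bigoplus_{l\le d}E^{\otimes l}$ and every set $S$ of at most $\beta m$ rows,*
$$\Big|\frac1m\sum_{i\notin S}\langle G_i,X\rangle\langle G_i,X'\rangle-\langle X,X'\rangle\Big|\le\delta\|X\|\|X'\|,\qquad\sum_{i\in S}\langle G_i,X\rangle^2\le2\delta m\|X\|^2 .$$

*(b) $\|F'_{I_j}(x)\|^2\le Ln\,\xi'(N)$ for all $x$ and $j$.*

*(c) For every $x$, all but at most $K$ blocks satisfy $\sigma_p(F'_{I_j}(x))\ge c\sqrt n\,\nu^{d-1}$, where $\sigma_p$ is the $p$th singular value.*

*Proof.* Two standard consequences of Gaussian comparison and concentration are used [6, 17].

* If $G$ is a standard Gaussian matrix with $r$ rows and $\mathcal X$ is a set of unit vectors of Gaussian width $\gamma$, then $\sup_{\mathcal X}|\|GX\|-\sqrt r|\le\gamma+1+s$, except with probability $2e^{-s^2/2}$.
* The injective norm of a standard Gaussian $n_1\times\dots\times n_l$ tensor has mean at most $\sum_j\sqrt{n_j}$. It exceeds this bound by $s$ with probability at most $e^{-s^2/2}$.

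(a) Expand $X$ in an orthonormal basis of $E$. The second fact shows that the unit vectors in question have width at most $\sum_l2^{l/2}l\sqrt n$. Apply the first fact to the rows outside $S$, with $s=\delta\sqrt m/10$. There are at most $\exp(\beta m\log(e/\beta))$ sets $S$, so a union bound applies if $\beta\log(e/\beta)\le\delta^2/400$. For large $C$ this proves the first inequality with $X=X'$, and polarization gives the general case. Comparing $S$ with the empty set gives the second inequality.

(b) Except with probability $dme^{-n/2}$, the degree $l$ tensor of every block has injective norm at most $(l+2)\sqrt n$. Then
$$\|F'_{I_j}(x)\|\le\sqrt n\sum_ll(l+2)\sqrt{\xi_l}\,\|x\|^{l-1},$$
and the Cauchy-Schwarz inequality gives the claim.

(c) The matrix $F'_{I_j}(x)/\nu^{d-1}$ is a homogeneous polynomial in the unit vector $(1,x)/\nu$. On the event in (b), it is $K\sqrt n$-Lipschitz on the unit sphere of $\mathbb R^{n+1}$. At any fixed point of this sphere its rows are independent and Gaussian, with covariance at least $c_1^2I$ because $\xi_1,\xi_d>0$. By the first fact, $\sigma_p\ge c_1\sqrt n/2$ except with probability $2e^{-n/32}$.

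Take a net of mesh $c_1/(4K)$ with at most $e^{K_1n}$ points. The blocks are independent. Hence the probability that $K_0$ of them fail at one net point is at most $e^{K_1n}(2me^{-n/32})^{K_0}$, which is below $e^{-n}$ for a large constant $K_0$. The Lipschitz bound extends the conclusion to the sphere. ∎

Let $U=\langle x^*,\hat x\rangle$ and $D=D^{x^*}_\varphi(x,\hat x)=\frac12N-U+\varphi(\hat x)$. The symbol $\Delta$ denotes the change in one iteration. One-step expectations are conditional on the past, and $\theta=\theta_k$.

**Lemma 3.2.** *For each $\delta\in(0,1)$ there is $C$ such that, under (A) and with high probability, the blocks can be divided at every state into regular and irregular ones with the following properties. A regular block gives $\|\Delta x\|\le\delta\nu$. If $\mathcal B$ is the event that an irregular block is chosen, then for $X\in\{U,N,D\}$,*

$$|\mathbb E\Delta X-\theta\langle Y,Y_X\rangle|\le\delta\theta\|Y\|\|Y_X\|,\qquad\mathbb E|\Delta X|\le2\theta\|Y\|\|Y_X\|, \tag{3.4}$$

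$$\mathbb E[|\Delta X|;\mathcal B]\le2\delta\theta\|Y\|\|Y_X\|,\qquad\mathbb E[\|\Delta x\|^2;\mathcal B]\le4\delta\theta V. \tag{3.5}$$

*Proof.* Call block $j$ irregular if it violates the bound in Lemma 3.1(c), or if $f_j>2p\|F\|^2/(\beta m)$. Irregular blocks contain at most $Kp+\beta m/2\le\beta m$ rows.

For a regular block with $f_j>0$, (3.2) and $\|F\|^2\le2mV$ give
$$h:=f_j/\|a_j\|\le K\beta^{-1/2}\nu\sqrt{p/n}.$$
By (2.3), the length $\ell$ of its proposed step satisfies $\ell^2\le2h(\ell+2\lambda\sqrt n)$. Hence $\ell\le C_1\chi\nu$, where $C_1$ depends on $\delta$. For $C\ge C_1/\delta$, this is at most $\min(\delta,\eta)\nu$.

Let $S$ consist of the rows of the blocks that fail the safeguard or have $a_j=0\neq f_j$. These blocks are all irregular. By (2.2), an executed block $j$ gives exactly
$$\Delta X=t_j\sum_{i\in I_j}\langle G_i,Y\rangle\langle G_i,Y_X\rangle .$$
The factor $t_j$ cancels against the sampling probability, so
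$$\mathbb E\Delta X=\frac\theta m\sum_{i\notin S}\langle G_i,Y\rangle\langle G_i,Y_X\rangle .$$
Lemma 3.1(a) and the Cauchy-Schwarz inequality now give the first three estimates. The last one follows in the same way from $\|\Delta x\|^2\le\alpha t_jf_j$. ∎

For $\lambda=0$ one has $U=u$, and Lemma 3.2 points to the planar system

$$\frac{d}{ds}(u,N)=\frac{\alpha(s)}{L\xi'(N)}\,(P,Q). \tag{3.6}$$

The derivatives of $w$ and $\frac12\|e\|^2$ are the same multiple of $T$ and $\Gamma$, respectively. The set $\Omega$ is forward invariant, because $T=\alpha V>0$ on its boundary except at the equilibrium $(1,1)$.

Two schedules are considered. In the *constant* schedule, $\alpha_k=\alpha$. In the *alternating* schedule, $\theta_k=\theta_k^{\min}$ and $\alpha_k$ switches between two values every $\lceil Bn/p\rceil$ iterations. Correspondingly, $\alpha(s)$ switches at the multiples of the constant $B$.

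**Definition 3.1.** A *corrector* is a continuous function $W(s,u,N)\ge0$ on $\mathbb R\times\Omega$ with the following properties.

* It is independent of $s$ for the constant schedule and $2B$-periodic for the alternating one.
* Between switching times it has bounded derivatives up to order two.
* For some $r\in(0,\frac12)$, it vanishes when $\|e\|\le2r$ and equals a constant when $\|e\|\ge1/(2r)$.
* It satisfies

$$\partial_sW+\frac{\alpha}{L\xi'(N)}\big(\Gamma+P\,\partial_uW+Q\,\partial_NW\big)\le-c\|e\|^2. \tag{3.7}$$

**Lemma 3.3.** *Suppose that a corrector exists, and that either $\lambda=0$ or the corrector depends only on $N$. Then there are $C,c>0$ such that, under (A) and with high probability, for every $x_0^*$ and all $k$,*

$$\mathbb E\|x_k-\hat x\|^2\le C\kappa\Big(1-\frac{cp}{\kappa n}\Big)^k\|x_0-\hat x\|^2. \tag{3.8}$$

*Proof.* First freeze $s$. The claim is that

$$\mathbb E\Delta(D+W)\le\theta\big(\Gamma+P\,\partial_uW+Q\,\partial_NW+K\delta V\big), \tag{3.9}$$

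where $K$ does not depend on $\delta$. By (3.1), (3.2) and (3.4), $\mathbb E\Delta D\le\theta(\Gamma+K\delta V)$. It remains to treat $W$.

Suppose that $r\le\|e\|\le1/r$. Then $V\asymp1$, and $Y_U,Y_N$ are bounded. Let $y=(U,N)$ if $\lambda=0$, and $y=N$ otherwise. The linear Taylor term of $\Delta W$ is estimated by (3.4). The remainder is at most $K\min(|\Delta y|,|\Delta y|^2)$, and a regular block gives $|\Delta y|\le K\delta$. The expected remainder is therefore at most
$$K\delta\,\mathbb E|\Delta y|+K\,\mathbb E[|\Delta y|;\mathcal B]\le K\delta\theta V .$$

Suppose instead that $\|e\|<r$ or $\|e\|>1/r$. Then the derivatives of $W$ vanish, and for small $\delta$ a regular block leaves $W$ unchanged. Any step that changes $W$ has length at least $r$, so $|\Delta W|\le K\|\Delta x\|^2$. Now (3.5) gives $\mathbb E|\Delta W|\le K\delta\theta V$. This proves (3.9).

For the constant schedule put $\Psi=D+W$. For small $\delta$, (3.7), (3.9), (3.2) and (2.5) give

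$$\mathbb E\Delta\Psi\le-c\,\frac pn\,\|e\|^2. \tag{3.10}$$

For the alternating schedule put $s_k=kB/\lceil Bn/p\rceil$ and $\Psi_k=D_k+W(s_k,u_k,N_k)$. Apply (3.9) to $W(s_{k+1},\cdot)$. The change of time adds $(p/n)\partial_sW+O((p/n)^2\|e\|^2)$, with the derivative taken from the left at $s_{k+1}$. The error has this form because $W$ depends on $s$ only where $\|e\|\asymp1$. Since $p/n$ is small, (3.7) again gives (3.10).

Finally, $\frac12\|e\|^2\le\Psi\le K\kappa\|e\|^2$ by (2.1) and $0\le W\le K\|e\|^2$. Iterating (3.10) proves (3.8). ∎

### 3.1. Polynomial systems with constant and alternating relaxation

For constant $\alpha$, the system (3.6) has the potential
$$Z=\log V-\tfrac\alpha2\log w\qquad(w>0).$$
Indeed, in the coordinates $(u,w)$,

$$\partial_uZ=-\frac{2P}V,\qquad\partial_wZ=-\frac T{2wV},\qquad P\,\partial_uZ+T\,\partial_wZ=-\frac{2P^2}V-\frac{T^2}{2wV}. \tag{3.11}$$

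The term $\frac12\log w$ measures the logarithmic volume, per dimension, of the set of points with given $(u,w)$. Thus $Z$ has the form of a free energy in which $\alpha$ is the temperature.

**Lemma 3.4.** *One has $\alpha_-<2$ and $\alpha_+>0$. For constant $\alpha\in(0,2)$, the set $\{u>0\}$ is forward invariant under (3.6), and the following hold.*

*(i) If $\alpha>\alpha_-$, every trajectory enters $\{u>0\}$.*

*(ii) If $\alpha<\alpha_+$, every trajectory that starts in $\{u\ge0\}$ converges to $(1,1)$.*

*Proof.* If $|u|\ge1$ and $w>0$, then $N>|u|$ and $\xi'(N)>|\xi'(u)|$, so $P\ne0$. At $u=0$ one has $P=\xi_1>0$. This proves the invariance and shows that $0<|u|<1$ on $\mathcal N$.

On $\mathcal N\cap\{u<0\}$, one has $\xi'(N)=\xi'(u)/u<\xi'(1)$. So $N<1$ and $V$ is bounded. Also
$$V-w\xi'(N)=\sum_l\xi_l\big(N^l-2u^l+1-lwu^{l-2}\big).$$
For odd $l$ the bracket is at least $1$. For even $l$, convexity gives $lwu^{l-2}\le2(N^{l/2}-u^l)$, so the bracket is at least $(N^{l/2}-1)^2$. Hence $H\le2-2\xi_1/V$, and $\alpha_-<2$.

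A point of $\mathcal N\cap\{u>0\}$ with $H\le1$ is an equilibrium for $\alpha=H$. It therefore lies in the annulus $r_1\le\|e\|\le r_2$ given by (3.3) for $\alpha=1$. When $w=0$ and $0\le u<1$,
$$P=\sum_ll\xi_l(u^{l-1}-u^{2l-1})>0 .$$
By compactness, $w$ is bounded away from zero at the points under consideration. So is $H$, and thus $\alpha_+>0$.

By (3.3), every trajectory is bounded, and one that enters $\|e\|<r_1$ converges to $(1,1)$. Any other trajectory stays in a compact set on which $V>0$. There $T\ge c$ whenever $w$ is small, so $w$ is eventually bounded away from zero. By (3.11) and LaSalle's principle, all its limit points satisfy $P=T=0$. They thus lie in $\mathcal N$ and have $H=\alpha$. If $\alpha>\alpha_-$, such points have $u>0$. If $\alpha<\alpha_+$, they have $u<0$. This proves (i) and (ii). ∎

**Theorem 3.1.** *Let $\lambda=0$, and use one of the following schedules.*

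*(i) The constant schedule with $\alpha\in(0,2)$ and $\alpha_-<\alpha<\alpha_+$.*

*(ii) The alternating schedule with values $\alpha'\in(\alpha_-,2)$ and $\alpha''\in(0,\min\{\alpha_+,2\})$, and a sufficiently large constant $B=B(\xi,\alpha',\alpha'')$. Such values exist for every $\xi$.*

*Then there are $C,c>0$ such that, under (A) and with high probability, for every $x_0\in\mathbb R^n$ and all $k$,*
$$\mathbb E\|x_k-\hat x\|^2\le C(1-cp/n)^k\|x_0-\hat x\|^2 .$$

*Proof.* The first step is to show that $(1,1)$ attracts every trajectory of (3.6). In case (i) this is Lemma 3.4.

In case (ii), take radii for which (3.3) holds with both parameters. Every trajectory enters the compact set $\Omega_0=\{\|e\|\le r_2\}$ and stays there. The $\alpha'$-flow carries $\Omega_0$ into $\{u>0\}$, and the $\alpha''$-flow carries $\Omega_0\cap\{u\ge0\}$ into $\{\|e\|<r_1\}$. Both targets are relatively open and forward invariant, so the entrance times are uniformly bounded by compactness. Any $B$ above these bounds gives attraction.

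A corrector is now built by Massera's method [10]. Let $\psi\ge0$ be a smooth function of $\|e\|^2$ that equals $1$ on $r_1\le\|e\|\le r_2$ and vanishes outside $r_1/2\le\|e\|\le2r_2$. Put
$$W_0(s,y)=\int_s^\infty\psi(y(s'))\,ds',$$
where $y(\cdot)$ solves (3.6) with $y(s)=y$.

By compactness and periodicity, trajectories starting in $\|e\|\le4r_2$ enter $\|e\|<r_1/2$ within a uniform time, and they stay there. Hence on $\|e\|\le4r_2$ the function $W_0$ is bounded by a constant $\overline W$, and it is smooth with bounded derivatives between switching times. It vanishes for $\|e\|\le r_1/2$, and its derivative along trajectories is $-\psi$.

Let $\zeta$ be a smooth nonincreasing function of $\|e\|^2$, equal to $1$ for $\|e\|\le2r_2$ and to $0$ for $\|e\|\ge3r_2$. Set
$$W=M\big(\zeta W_0+(1-\zeta)\overline W\big).$$
By (3.3), $\zeta$ is nondecreasing along trajectories. Therefore
$$\frac{dW}{ds}=-M\psi+M(W_0-\overline W)\frac{d\zeta}{ds}\le-M\psi .$$
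For large $M$ this gives (3.7) on $r_1\le\|e\|\le r_2$. Elsewhere (3.7) follows from (3.2) and (3.3). Lemma 3.3 with $\kappa=1$ completes the proof. ∎

With $\theta_k=\theta_k^{\min}$, reducing the mean squared error by a factor $\epsilon\le\frac12$ thus takes $O(n\log(1/\epsilon))$ evaluations of single equations and their gradients. This is the order known for well-conditioned linear systems [15].

### 3.2. Quadratic systems with soft shrinkage

For $\lambda>0$ the overlaps $U$ and $u$ differ, and the dynamics no longer close in two variables. For quadratic systems, however, a corrector that depends only on $\|x\|$ exists on the whole window.

For the covariance (2.4), direct expansion gives

$$\begin{gathered}V=\varepsilon\|e\|^2+w+\tfrac12(1-N)^2,\qquad P=\varepsilon(1-u)+u(1-N),\\ \Gamma=\tfrac12(1-N)\|e\|^2-\big(1-\tfrac\alpha2\big)V.\end{gathered} \tag{3.12}$$

Define $\alpha_c(R)=0$ for $R^2\le8$. For $R^2>8$, define

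$$\alpha_c(R)=\max\Big\{\frac{4(1-y)(1-v-y)}{2(1-v-y)+4vy+y^2(1-v)}:\ v,y>0,\ \ vy=\frac2{R^2},\ \ v+y\le1\Big\}. \tag{3.13}$$

**Lemma 3.5.** *For (2.4), $\alpha_-=\alpha_c(R)$ and $\alpha_+\ge2$. If $\alpha_c(R)<\alpha<2$, there is a smooth function $g(N)\ge0$, supported in a compact subset of $[0,1)$, such that*
$$\Gamma-g(N)Q\le-cV\quad\text{on }\Omega .$$

*Proof.* On $\mathcal N\cap\{u<0\}$ put $v=-u$ and $y=\varepsilon/v$. The equation $P=0$ gives
$$\xi'(N)=1-y,\quad1-N=y(1+v),\quad w=(1+v)(1-v-y),\quad\|e\|^2=(1+v)(2-y).$$
Substitution turns $H$ into the quotient in (3.13). The condition $w>0$ can be met exactly when $\varepsilon<\frac14$. Hence $\alpha_-=\alpha_c(R)$.

On $\mathcal N\cap\{u>0\}$, (3.12) forces $N>1$. Then $(\alpha-H)V=2\Gamma<0$ for every $\alpha<2$, so $\alpha_+\ge2$.

Now fix $\alpha\in(\alpha_c,2)$ and $N<1$. The key implication is

$$P(u,N)\le0\ \Longrightarrow\ Q(u,N)>0. \tag{3.14}$$

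Indeed, $P\le0$ forces $u<0$, and then $P(u',N)=0$ for some $u'\in[u,0)$. Passing from $u'$ to $u$ does not increase $w$ and does not decrease $\|e\|^2$. By (3.12), $H(u,N)\le H(u',N)\le\alpha_c$. Hence $Q=(\alpha-H)V+2uP>0$.

For fixed $N$, the function $P$ is affine in $u$. The function $Q$ is convex in $u$, since its $u^2$ coefficient is $2-\alpha$. Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points $(\Gamma,Q)(u,N)$ with $u^2\le N$.

Suppose that some convex combination has $\Gamma\ge0$ and $Q\le0$, and let $\bar u$ be the corresponding mean of $u$. Since $P=\frac12Q-\Gamma$ is affine, $P(\bar u,N)\le0$. Jensen's inequality gives $Q(\bar u,N)\le0$. This contradicts (3.14).

The compact convex set $\mathcal C$ is therefore strictly separated from the quadrant $\{\Gamma\ge0,\ Q\le0\}$. So there are $g_0,g_1\ge0$ with $g_0\Gamma-g_1Q<0$ on $\mathcal C$. By compactness one may take $g_0>0$. Thus $g=g_1/g_0$ satisfies $\Gamma-gQ<0$ for all admissible $u$, at this value of $N$ and at all nearby values.

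Finally, let $\rho=\min\{1,(1-\frac\alpha2)\varepsilon\}$. For $N\ge1-\rho$, (3.12) gives $\Gamma\le-\frac12(1-\frac\alpha2)V$, so $g=0$ works there. Cover $[0,1-\rho]$ by finitely many of the above neighborhoods, chosen inside $N<1-\rho/2$. A partition of unity yields a smooth $g\ge0$ that vanishes for $N\ge1-\rho/2$. On the compact set $\Omega\cap\{N\le1-\rho/2\}$ it satisfies $\Gamma-gQ<0$, and the claim follows. ∎

**Theorem 3.2.** *Consider the quadratic system (1.3) in the units (2.4), and let $\alpha_c(R)<\alpha<2$. There are $C,c>0$, depending only on $R$ and $\alpha$, with the following property. Under (A) and with high probability, Algorithm 1 with constant relaxation $\alpha$ satisfies*
$$\mathbb E\|x_k-\hat x\|^2\le C\kappa\Big(1-\frac{cp}{\kappa n}\Big)^k\|x_0-\hat x\|^2$$
*for every $x_0^*\in\mathbb R^n$ and all $k$, where $\kappa$ is defined in (2.1).*

*Proof.* By Lemma 3.5 and (3.2), $W(N)=\int_N^\infty g$ is a corrector that depends only on $N$. Apply Lemma 3.3. ∎

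### 3.3. Relaxation parameters outside the window

**Lemma 3.6.** *Let $\alpha\in(0,2)$ satisfy $\alpha<\alpha_-$ or $\alpha>\alpha_+$. Then there are $u_0<1$, $z\in\mathbb R$ and $b>0$ with the following properties.*

* *The set $\mathcal T=\{u<u_0,\ w>0,\ Z\le z\}$ is compact.*
* *Its open subset $\mathcal O=\mathcal T\cap\{Z<z-3b\}$ is nonempty.*
* *The last expression in (3.11) is at most $-c$ on $\mathcal T\setminus\mathcal O$.*

*Proof.* Use the coordinates $(u,w)$. By Definition 2.3, there is a point $(u_0,w_0)\in\mathcal N$ with $u_0T>0$. On the line $u=u_0$, the function $T$ is positive at $w=0$, and
$$\partial_wT=(\alpha-2)\xi'(N)-2w\xi''(N)\le(\alpha-2)\xi_1<0 .$$
So $T$ has a unique zero $w_1$ on this line, and $w_1-w_0$ has the sign of $u_0$. Since $\partial_wP=-u_0\xi''(N)$, it follows that $P(u_0,w_1)<0$.

By (3.11), the point $(u_0,w_1)$ minimizes $Z$ on the line, while $\partial_uZ>0$ there. Hence some point with $u<u_0$ has a smaller value of $Z$. By Sard's theorem, $Z$ has a regular value $z$ strictly between these two values.

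On $u\le u_0$, the bound $V\ge\xi_1\|e\|^2$ shows that $Z\to\infty$ as $w\to0$ or $\|e\|\to\infty$. Also $Z>z$ on $u=u_0$. Thus $\mathcal T$ is compact. The remaining claims hold for small $b$ because $z$ is regular. ∎

**Theorem 3.3.** *Let $\alpha\in(0,2)$ be constant, with $\alpha<\alpha_-$ or $\alpha>\alpha_+$. There are $C,c>0$ such that, under (A) and with high probability, the following holds. If $\omega:=\eta+\lambda\|\hat x\|_1\le c$ and $(\langle x_0,\hat x\rangle,\|x_0\|^2)\in\mathcal O$, then*
$$\mathbb P\Big(\min_{j\le k}\|x_j-\hat x\|<c\Big)\le(k+1)e^{-c/\omega}\qquad\text{for all }k .$$

*Proof.* Let $y_k=(U_k,N_k)$ and $Z_k=Z(y_k)$, and let $\sigma$ be the first time that $y_k\notin\mathcal T$. Note that $|U-u|\le\lambda\|\hat x\|_1\le\omega$. For small $\omega$ it follows that $y_0\in\mathcal T$ and $Z_0\le z-2b$, and that $\|e\|\ge1-u_0$ before time $\sigma$.

Before time $\sigma$, the safeguard gives $|\Delta y|\le K\omega$. The set $\mathcal T$ has positive distance from $\{u=u_0\}$ and from $\{w=0\}$. So an exit implies $Z_\sigma>z$.

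By (3.4), $\mathbb E|\Delta y|\le K\theta$, and hence $\mathbb E|\Delta y|^2\le K\omega\theta$. Moreover, $\mathbb E\Delta y$ differs from $\theta(P,Q)(y_k)$ by at most $K(\delta+\omega)\theta$. For small $\delta$ and $\omega$, Lemma 3.6 and Taylor's formula give, on $\mathcal T\setminus\mathcal O$,
$$\mathbb E\Delta Z\le-c\theta,\qquad\mathbb E(\Delta Z)^2\le K\omega\theta,\qquad|\Delta Z|\le K\omega .$$

The rest is an exponential drift argument as in [8]. Let $\mu=c_1/\omega$ with $c_1$ small. On $\mathcal T\setminus\mathcal O$,
$$\mathbb Ee^{\mu\Delta Z}\le1+\mu\,\mathbb E\Delta Z+\mu^2\,\mathbb E(\Delta Z)^2\le1 .$$
If instead $y_k\in\mathcal O$, then $Z_{k+1}\le z-2b$. By induction,
$$\mathbb Ee^{\mu Z_{k\wedge\sigma}}\le(k+1)e^{\mu(z-2b)} .$$
Markov's inequality gives $\mathbb P(\sigma\le k)\le(k+1)e^{-2b\mu}$. ∎

For $p=1$, $\lambda=0$ and $\eta=C/\sqrt n$, Theorems 3.1(i) and 3.3 describe the same algorithm. It reaches a fixed relative accuracy in $O(n)$ iterations inside the window. Outside the closed window it can need $e^{c\sqrt n}$ iterations.

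**Remark 3.1.** A weaker lower bound holds without the safeguard. Consider (1.2) with the Strohmer-Vershynin probabilities, and with $\alpha$ and $x_0$ as in Theorem 3.3. Couple it with the safeguarded run for $\eta=c_2/\log m$, where $c_2$ is so small that $e^{-c/\eta}\le m^{-2}$.

The first Gaussian fact in the proof of Lemma 3.1 and a union bound give
$$\sum_{i\in S}F_i(x)^2\le K(n+|S|\log m)V$$
for all $x$ and $S$, except with probability $e^{-n}$. In $\mathcal T$, all but $K$ of the rows that violate the safeguard have $|F_i|\ge c\eta\sqrt n$, by Lemma 3.1(c). Since $\log^3m\le n^{3/4}$, there are at most $K\log^2m$ such rows. Each is drawn with probability at most $K/m$, by Lemma 3.1(b) and (c).

The unguarded method therefore leaves $\mathcal T$ within $k$ steps with probability at most $K(k+1)\log^2m/m$. This separates the two regimes whenever $m/\log^2m\gg n$.

## 4. Examples

The examples below evaluate Definition 2.3. No simulations are involved.

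**Example 4.1.** Consider (1.3). On the line $w=0$,
$$\frac{dV}{du}=-2(1-u)(u^2+u+\varepsilon),$$
and $V$ increases with $w$. For $R^2>8$, the point $-\frac12\big(1+\sqrt{1-8/R^2}\big)\hat x$ is thus a strict local minimizer of $V$. By Lemma 3.1(a) with small $\delta$, the residual $\|F\|^2$ has a nearby local minimizer that is not a solution. Gradient descent started there never moves, whereas Theorem 3.2 applies to this starting point as to any other.

Formula (3.13) gives the following rounded values.

| $R^2$ | $\le8$ | 10 | 16 | 25 | 50 | 100 |
|---|---|---|---|---|---|---|
| $\alpha_c(R)$ | 0 | 0.22 | 0.73 | 1.13 | 1.55 | 1.77 |

In particular, the unrelaxed choice $\alpha=1$ lies outside the window at $R^2=25$.

For large $R$, subtracting the quotient in (3.13) from $2$ gives
$$\frac{2y(2-y)(1+v)}{2(1-v-y)+4vy+y^2(1-v)} .$$
Its minimizers keep $v$ away from $0$ and $1$, and there it equals $2\varepsilon\frac{1+v}{v(1-v)}+O(\varepsilon^2)$. The leading term is smallest at $v=\sqrt2-1$. Hence
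$$\alpha_c(R)=2-\frac{12+8\sqrt2}{R^2}+O(R^{-4}).$$

**Example 4.2.** Let $\xi(q)=\varepsilon q+q^3$. Then $P>0$ for $u<0$, so $\alpha_-=0$ and $V$ has no spurious local minimizer. At the point of $\mathcal N$ with $u=\sqrt\varepsilon$, one has $\xi'(N)=4\sqrt\varepsilon$. As $\varepsilon\to0$, this gives $N\to0$, $V\to1$ and $\alpha_+\to0$. For small $\varepsilon$, Theorem 3.3 therefore applies to $\alpha=1$. In this case the trap is created by the random steps themselves.

**Example 4.3.** Let $\xi(q)=\varepsilon q+q^4$. The point of $\mathcal N$ with $u=\varepsilon^{1/3}$ shows in the same way that $\alpha_+\to0$ as $\varepsilon\to0$. At $u=-\frac12$, the curve $\mathcal N$ has $N\to4^{-1/3}>u^2$, so $\alpha_-$ stays bounded away from zero. For small $\varepsilon$, every constant $\alpha\in(0,2)$ thus falls under Theorem 3.3. The alternating schedule still converges from every starting point by Theorem 3.1(ii).

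## 5. Conclusions

For sufficiently overdetermined Gaussian polynomial systems with a linear part, fast global convergence of the safeguarded randomized Kaczmarz method has been characterized by two explicit relaxation thresholds, apart from the endpoint values. A relaxation parameter close enough to $2$ always removes the traps caused by spurious minimizers, and alternating it with a small parameter gives global linear convergence in every degree. For quadratic systems one constant parameter suffices, also under soft shrinkage with a small parameter.

The constants are not explicit, so the theory does not cover the ratio $m=2n$ tested in [20]. Greedy block selection, underdetermined sparse recovery, and superpolynomial trapping without a safeguard at $m=O(n)$ are not treated here.
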